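# The Price of Error Correction and Verification in Black-Box Cutset Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutset conditioning splits exact inference in a factor graph into $N$ independent subproblems. Karimi, Kaski, and Koivisto made the method error-correcting and verifiable by solving more subproblems of the same shape, in which each incidence of a cutset variable is conditioned on a vector instead of a value. We ask how many such subproblems are necessary when they are chosen in advance and solved by a black box over a sufficiently large field.

For the partition function we determine the number needed to survive $t$ lost answers, up to an absolute constant, for all domain sizes, degrees, and $t$. If the cutset variables have a fixed domain size and a fixed degree of at least three, the overhead is a factor $\Theta(\log t)$ for $2\le t\le N$, and $\Theta(\log\log N)$ under random losses of constant rate. We also bound the length of a proof that is checked with one subproblem. This bound is exact when all cutset variables are queried, the soundness error is small, and the field is a large prime field. All the lower bounds follow from one rank inequality for product tensors.

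## Introduction

**Cutset Conditioning and Its Polynomial Extension.** Cutset conditioning (Pearl 1986) selects a set $C$ of $k$ variables, fixes them in all possible ways, and solves the residual inference problems separately. Suppose that variable $i$ has $D_i$ states and *degree* $r_i$, meaning that it occurs in $r_i$ factors. For $L\subseteq C$, write $N_L=\prod_{i\in L}D_i$. There are $N=N_C$ residual problems, and one wrong answer spoils the result.

Karimi, Kaski, and Koivisto (2020) protect this computation by extending the $N$ answers to a univariate *proof polynomial* of degree at most

$$(N-1)\sum_{i\in C}r_i(D_i-1).\tag{1}$$

To evaluate it, they attach a vector to each incidence between a cutset variable and a factor, absorb the vectors into the factors, and solve one residual problem. We call this operation, with arbitrary vectors, a *probe*. Surplus probes correct errors, and one random probe verifies the polynomial.

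**A Question of Overhead.** By (1), protection multiplies the number of residual problems by a factor at least proportional to $k$. It is not clear that any growing factor is needed. Stored data of length $N$ can be protected against $N$ erasures by doubling its length. A cutset consisting of a single variable with $N$ states and bounded degree also has constant overhead. Is the overhead an artifact of univariate interpolation, or does every way of choosing probes incur it? And how does it depend on the number of faults?

**Our Contribution: Matching Bounds.** Let $B\subseteq C$ be the set of query variables, so that $B=\emptyset$ asks for the partition function. Let $W(t)$ be the least number of probes that determine the result after any $t$ answers are lost. This is also the number needed to detect $t$ wrong answers, and $W(2t)$ probes are needed to correct them. Precise definitions follow in the next section.

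**Theorem 1** *Let $B=\emptyset$, let $t\ge0$ be an integer, and put*

$$\psi=\min_{L\subseteq C}\Big(\sum_{i\in L}(r_i-2)+\frac{t}{N_L}\Big).$$

*Then $W(t)\ge N(1+\psi)/51$ over every field, and $W(t)\le 3N(1+\psi)$ over every field with at least $3N(1+\psi)$ elements.*

Up to a constant, then, the best strategy is to encode a subset $L$ of the cutset and to condition on the rest in the ordinary way. The first two incidences of an encoded variable are free, and each further incidence costs order $N$ probes. For uniform cutsets we can say more.

**Theorem 2** *Fix $D\ge2$ and $r\ge3$. Let $B=\emptyset$, and let every cutset variable have $D$ states and degree $r$.*

*(a) As $t\to\infty$, uniformly over cutsets with $N\ge t$,*

$$r-2-o(1)\ \le\ \frac{W(t)}{(1-1/D)\,N\log_D t}\ \le\ r-1+o(1).$$

*(b) Let each answer be lost independently with a fixed probability $p\in(0,1)$. As $k\to\infty$, the least number of probes whose surviving answers determine the result with probability at least $1/2$ is $\Theta(N\log\log N)$.*

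*The lower bounds hold over every field, and the upper bounds over all sufficiently large prime fields.*

In particular, for fixed $D$ and $r\ge3$, the factor $k$ in (1) is unavoidable once $N^{\Omega(1)}$ faults must be tolerated.

For verification we allow arbitrary proofs, which need not be polynomials or depend linearly on the input. In a *one-probe proof system*, the verifier makes one random probe and compares the answer with a value predicted by the proof. The system must work for all factor graphs with the given $B$, $D_i$, and $r_i$, and honest proofs must always pass. Write $\theta_i=1-1/D_i$ and

$$\sigma=\sum_{i\in B}(r_i-1)\theta_i+\sum_{i\in C\setminus B}(r_i-2)\theta_i,\qquad K=N\Big(1+\sum_{i\in C}(r_i-1)\theta_i\Big).$$

**Theorem 3** *Over any finite field, a one-probe proof system with soundness error $\varepsilon<1/3$ needs proofs of at least*

$$N\Big(1+\frac{1-3\varepsilon}{1-\varepsilon}\,\sigma\Big)$$

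*field elements. For every $\varepsilon>0$, proofs of $K$ elements suffice over all sufficiently large prime fields. Hence, for $B=C$, all sufficiently small $\varepsilon>0$, and such fields, the optimal length is exactly $K$.*

For example, with $k$ queried binary variables of degree three, the optimal length is $(k+1)2^k$, whereas (1) gives about $3k2^k$.

The lower bounds are our main contribution. For fixed $D$ and $r$, the order of the upper bounds in Theorem 2 already follows by applying (1) in blocks. We need new constructions to obtain absolute constants in Theorem 1 and the coefficient $r-1$ in Theorems 2 and 3.

The lower bounds concern exact computation through probes. They do not constrain algorithms that look inside the residual computation or that reissue a lost probe. We do not close the gap between $r-2$ and $r-1$ for variables that are summed out.

**Related Work.** The proof polynomial descends from Williams (2016) and Björklund and Kaski (2016). The closest other work is by Lee et al. (2024), who study lost answers in sliced tensor networks, assuming that no factor contains two cutset variables. They show $W(t)\le 2N-1+t$ when all degrees are two, and

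$$W(t)\le t+\prod_{i\in C}\frac{r_i^{D_i}-1}{r_i-1}$$

for general degrees. The latter bound is $t+N^2$ for binary variables of degree three. They leave open both lower bounds and the treatment of adjacent cutset variables. Theorem 1 addresses both.

Exact bounds are known for what amounts to a single cutset variable. Lagrange coded computing and replication together are optimal among linear encodings for batches of multilinear computations (Yu et al. 2019). The MatDot code for inner products (Dutta et al. 2020) is optimal among linear codes (Yu, Maddah-Ali, and Avestimehr 2020), which also settles cutsets with only degree-two variables, by merging them. For bounded degrees these bounds are all $O(N+t)$.

Censor-Hillel, Machino, and Soto (2024) prove a superlinear bound for batch matrix multiplication, but it is specific to encodings by monomials. Our rank inequality is related in spirit to Kneser-type bounds for products of codes (Mirandola and Zémor 2015) and to the splitting theorem of Lovitz and Petrov (2023). In those bounds a tensor factor contributes at most its own dimension. In ours, a two-dimensional factor can contribute $N/2$.

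## Factor Graphs and Probes

This section translates the questions into linear algebra.

**Factor Graphs.** A factor graph over a field $\mathbb F$ has variables indexed by a set $U$, with domains $\mathcal D_i=\{0,\ldots,D_i-1\}$, where $D_i\ge2$. Write $\mathcal D_S=\prod_{i\in S}\mathcal D_i$. The factors are maps $f_j:\mathcal D_{S_j}\to\mathbb F$. The result of inference is the map $g:\mathcal D_B\to\mathbb F$ obtained by summing $\prod_j f_j$ over the variables outside $B$. We fix a nonempty cutset $C$ with $B\subseteq C\subseteq U$. Like Karimi, Kaski, and Koivisto (2020), we assume $r_i\ge1$ for $i\in B$ and $r_i\ge2$ otherwise.

**Ports and Probes.** A *port* is a pair $s=(i,j)$ with $i\in C\cap S_j$, and $i(s)=i$ is its variable. Let $I$ be the set of ports. For $J\subseteq I$ and $v\in\mathcal D_C$, put

$$V_J=\bigotimes_{s\in J}\mathbb F^{\mathcal D_{i(s)}},\qquad \delta_v^J=\bigotimes_{s\in J}\mathbf e_{v_{i(s)}},$$

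where $\mathbf e_a$ is a standard basis vector. If $J$ contains a port of every cutset variable, the $N$ tensors $\delta_v^J$ are linearly independent. We call their span $\mathrm{Diag}_J$.

Give each port its own copy of its variable, and sum the product of the factors over $U\setminus C$. This yields the *open table* $H\in V_I$. With the standard pairing,

$$g(b)=\langle H,T_b\rangle,\qquad T_b=\sum_{v\in\mathcal D_C:\,v_B=b}\delta_v^I.\tag{2}$$

A *probe* $\omega$ assigns a nonzero vector $\omega_s\in\mathbb F^{\mathcal D_{i(s)}}$ to each port. Write $\omega^J=\bigotimes_{s\in J}\omega_s$. The *answer* to the probe is $\langle H,\omega^I\rangle$. Once the vectors are absorbed into the factors, computing the answer is a residual problem of the usual shape. We write $|\omega_s|$ for the number of nonzero entries of $\omega_s$, and call the port *soft* for $\omega$ if $|\omega_s|\ge2$. Ordinary conditioning has no soft ports.

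**Sufficient Families.** A family $\Omega$ of probes, with repetitions allowed, is *sufficient* if every $T_b$ lies in the span of $\{\omega^I:\omega\in\Omega\}$. This is what we mean by determining the result. It has two operational readings.

First, fix any graph topology. The open tables of that topology span $V_I$, since taking every factor to be the indicator of one assignment produces each standard basis tensor. So sufficiency is equivalent to the existence of a *linear* decoder that is correct for all values of the factors.

Second, fix only $B$ and the numbers $D_i$ and $r_i$. Then every $H\in V_I$ is an open table: join each port by an equality factor to a new variable, and put the factor $H$ on the new variables. An insufficient family cannot distinguish the zero table from some table with $g\ne0$. So sufficiency is also equivalent to the existence of an *arbitrary* decoder that is correct for all these graphs.

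We define $W(t)$ as the least size of a family that remains sufficient after any $t$ deletions. Equivalently, every $H$ with $g\neq0$ must give more than $t$ nonzero answers. The usual distance argument then gives the interpretation in terms of wrong answers.

**Remark.** One might allow each factor to be replaced by any linear combination of its slices over all its cutset variables jointly. If no factor contains two cutset variables, this is just a probe. In general, the lower bound of Theorem 1 survives with $r_i$ replaced by the number of factors whose only cutset variable is $i$, provided these numbers are at least two. To see this, contract all the other ports with all-ones vectors.

## Two Shorter Proofs

We give two replacements for the proof polynomial. The first is univariate and keeps the fast algorithms. The second lives on a curve and has length $K$; we claim no fast decoder for it.

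**A Univariate Proof Polynomial.** Let $C_2=\{i\in C\setminus B:r_i=2\}$ and $C_*=C\setminus C_2$. Abbreviate $N_2=N_{C_2}$ and $N_*=N_{C_*}$. On $C_2$ we use the code of Lee et al. (2024), which iterates MatDot. We combine it with the other variables through zeros of high order, a device also used in cross subspace alignment codes (Jia and Jafar 2021).

**Lemma 1** *If $|\mathbb F|\ge N$, there is a probe $\omega(Z)$ with entries in $\mathbb F[Z]$ such that $\hat h(Z)=\langle H,\omega(Z)^I\rangle$ has degree at most*

$$d=2(N-N_*)+N\sum_{i\in C_*}r_i\theta_i\tag{3}$$

*and $g$ is a fixed linear function of $\hat h$. Thus the probes at any $d+1$ distinct points are sufficient.*

*Proof.* Choose an injection $\tau:\mathcal D_{C_*}\to\mathbb F$ and put $P(Z)=\prod_v(Z-\tau(v))$. For $i\in C_*$, give every port of $i$ the vector with entries

$$\ell_{i,a}(Z)=\prod_{v\in\mathcal D_{C_*}:\,v_i\ne a}(Z-\tau(v))^{N_2},\qquad a\in\mathcal D_i.$$

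These entries have degree $N\theta_i$. For $i\in C_2$, let $\rho_i=\prod_{j\in C_2,\,j<i}D_j$, and give the two ports of $i$ the vectors with entries $P^{\rho_i a}$ and $P^{\rho_i(D_i-1-a)}$. All the vectors are nonzero at every point. Since $\sum_{i\in C_2}\rho_i(D_i-1)=N_2-1$, the bound (3) follows.

Fix $v\in\mathcal D_{C_*}$. Write $H(v;a,a')$ for the entry of $H$ in which the ports of $C_*$ follow $v$, and the first and second ports of $C_2$ follow $a$ and $a'$. Define

$$p_v(Y)=\sum_{a,a'\in\mathcal D_{C_2}}H(v;a,a')\,Y^{N_2-1+\sum_i\rho_i(a_i-a_i')}.$$

By uniqueness of mixed-radix expansions, the coefficient of $Y^{N_2-1}$ is $g_*(v)=\sum_aH(v;a,a)$. Each value of $g$ is a sum of values of $g_*$.

Put $\Lambda=\prod_{i\in C_*}(\sum_a\ell_{i,a})^{r_i}$. Modulo $(Z-\tau(v))^{N_2}$, the entry $\ell_{i,a}$ is a unit if $a=v_i$ and zero otherwise. So, to this modulus, $\Lambda$ is a unit and $\hat h\equiv\Lambda\cdot p_v(P)$. The polynomial $P$ has a simple zero at $\tau(v)$, and residues do not depend on the local parameter, in any characteristic (Stichtenoth 2009, Chapter 4). Hence

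$$g_*(v)=\operatorname{Res}_{Z=\tau(v)}\frac{\hat h\,P'}{\Lambda P^{N_2}}\,dZ,\tag{4}$$

which is linear in $\hat h$. ∎

The distinct port vectors at a point take $\tilde O(N)$ operations to compute, where $\tilde O$ hides polylogarithmic factors. All the residues (4) come from one inversion modulo $P^{N_2}$ and one partial fraction decomposition, in $\tilde O(d+N)$ operations (von zur Gathen and Gerhard 2013). Wrong answers are corrected by Reed–Solomon decoding (Gao 2003).

**A Proof on a Curve.** For $y\in\mathbb F^C$, let $\omega(y)$ give each port of $i$ the values at $y_i$ of the Lagrange basis for the nodes $0,\ldots,D_i-1$. Then $\hat g(Y)=\langle H,\omega(Y)^I\rangle$ is the multivariate extension of Karimi, Kaski, and Koivisto (2020). It has degree at most $r_i(D_i-1)$ in $Y_i$, and its values on the grid $\mathcal D_C$ determine $g$ linearly.

They restrict $\hat g$ to a polynomially parametrized curve through the grid. We use a fibre product instead, a kind of curve familiar from locally recoverable codes (Haymaker, Malmskog, and Matthews 2018). With $Q_i(Y)=\prod_{a\in\mathcal D_i}(Y-a)$ and nonzero constants $c_i$, let

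$$\mathcal X=\{(z,y):Q_i(y_i)=c_iz\text{ for all }i\in C\}.$$

The points with $z=0$ form the grid.

**Lemma 2** *For every sufficiently large prime $q$ there are constants $c_i\in\mathbb F_q^\times$ and a $K$-dimensional space $\mathcal L$ of polynomial functions on $\mathcal X$ with the following properties.*

*(i) The restriction of $\hat g$ to $\mathcal X$ lies in $\mathcal L$, for every $H$.*

*(ii) The curve has at least $q/2$ rational points, and a nonzero element of $\mathcal L$ vanishes at no more than $\kappa$ of them, where $\kappa$ is independent of $q$.*

*Consequently, for each $t$ and all sufficiently large primes $q$, we have $W(t)\le K+t$.*

*Proof.* The ring $\mathcal R=\mathbb F_q[Z,Y]/(Q_i(Y_i)-c_iZ:i\in C)$ is free over $\mathbb F_q[Z]$, with basis $Y^a$ for $a\in\mathcal D_C$. For $j\in\mathcal D_i$, let $e_i(j)=\lfloor(r_i(D_i-1)-j)/D_i\rfloor$. The polynomials $Y_i^jQ_i^e$ with $0\le e\le e_i(j)$ have each degree $0,\ldots,r_i(D_i-1)$ exactly once. So they span the polynomials of these degrees, and counting them shows that $e_i$ has mean $(r_i-1)\theta_i$.

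Let $\mathcal L$ be spanned by the monomials $Y^aZ^e$ with $a\in\mathcal D_C$ and $0\le e\le\sum_ie_i(a_i)$. There are $K$ of them, and substituting $Q_i=c_iZ$ proves (i).

Next we make $\mathcal X$ absolutely irreducible. Assume $q>\max_iD_i$. The polynomial $Q_i(Y)-c_iZ$ is irreducible and separable over $\overline{\mathbb F}_q(Z)$. Its splitting field $\mathbb K_i$ can ramify over a finite point $z$ only if $c_iz$ is a critical value of $Q_i$. There are fewer than $D_i$ critical values, and none is zero because $Q_i$ has simple roots. For large $q$ we can therefore choose the $c_i$ so that the sets of finite branch points are pairwise disjoint.

The intersection of $\mathbb K_i$ with the compositum of the earlier $\mathbb K_j$ is then a Galois extension of $\overline{\mathbb F}_q(Z)$ that is unramified away from infinity. Its degree $\nu$ divides $D_i!$, so it is tame. The Riemann–Hurwitz formula gives $-2\le-2\nu+(\nu-1)$, and hence $\nu=1$. Thus $Q_i(Y)-c_iZ$ stays irreducible over that compositum. It follows that $\mathcal R\otimes_{\mathbb F_q[Z]}\overline{\mathbb F}_q(Z)$ is a field. By freeness, $\mathcal R\otimes\overline{\mathbb F}_q$ embeds in it and is a domain.

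So $\mathcal X$ is an absolutely irreducible curve of degree at most $N$. It has $q+O(\sqrt q)$ rational points, with a constant depending only on $N$ and $k$ (Lang and Weil 1954). The elements of $\mathcal L$ have degrees bounded independently of $q$, so Bézout's theorem gives $\kappa$. This proves (ii).

Finally, choose $K+t$ rational points one at a time. For each set of at most $K-1$ points already chosen, select a nonzero element of $\mathcal L$ that vanishes on it. Take the next point outside the zeros of all selected elements, as (ii) permits for large $q$. Any $K$ of the resulting evaluations are independent on $\mathcal L$. They determine the restriction of $\hat g$, and hence $g$. ∎

## A Rank Inequality for Soft Probes

The lower bounds rest on a conflict. A probe that protects many assignments must have many soft ports. But soft ports create off-diagonal terms, and further probes are needed to cancel them. This section quantifies the cost of the cancellation.

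**Splits and Weights.** A *split* is a partition $I=E\cup A\cup R$ such that $A$ contains a port of every variable in $C$, and $E$ contains a port of every variable in $C\setminus B$. The ports in $E$ will isolate single assignments. Those in $A$ keep the assignments independent, and those in $R$ are charged. The *weight* of a probe is

$$w(\omega)=1+\sum_{s\in R}\Big(1-\frac1{|\omega_s|}\Big).$$

**The Inequality.** We show that spanning $y$ dimensions of the diagonal with probes of weight at least $x$ takes $xy$ probes. The induction needs the following stronger form, which treats all weights at once.

**Lemma 3** *Let $A$ and $R$ be disjoint sets of ports, where $A$ contains a port of every cutset variable. Put $J=A\cup R$ and define $w$ from $R$ as above. For a finite family $\Omega$ of probes, let*

$$\Gamma_x=\mathrm{Diag}_J\cap\operatorname{span}\{\omega^J:\omega\in\Omega,\ w(\omega)\ge x\}.$$

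*Then*

$$\dim\operatorname{span}\{\omega^J:\omega\in\Omega\}\ \ge\ \int_0^\infty\dim\Gamma_x\,dx.$$

*Proof.* We use induction on $|R|$. If $R$ is empty, all weights equal one. The integral is then $\dim\Gamma_1$ and the claim is clear. Otherwise fix $s\in R$, let $i=i(s)$ and $J'=J\setminus\{s\}$, and let $w'$ be the weight defined by $R\setminus\{s\}$.

Scan $\Omega$ in order of nonincreasing $w$, and discard a probe whenever $\omega^J$ depends linearly on the earlier ones. This changes neither side of the inequality. We may thus assume that the tensors $\omega^J$ are independent. Put $n=|\Omega|$ and

$$M=\Big\{\mu\in\mathbb F^\Omega:\sum_\omega\mu(\omega)\omega^J\in\mathrm{Diag}_J\Big\},\qquad \Delta=\Big\{\mu\in\mathbb F^\Omega:\sum_\omega\mu(\omega)\omega^{J'}=0\Big\}.$$

For $a\in\mathcal D_i$, taking coordinate $a$ at the port $s$ defines a linear map on $M$,

$$\phi_a(\mu)=\sum_\omega\mu(\omega)\,\omega_s(a)\,\omega^{J'}\ \in\ \operatorname{span}\{\delta_v^{J'}:v_i=a\}.$$

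These target spaces are independent subspaces of $\mathrm{Diag}_{J'}$, because $A\subseteq J'$. Let $M_a=\ker\phi_a$. A tensor is determined by its slices, so $\bigcap_aM_a=0$. Put $m=\dim M$ and $m'=\sum_a\dim\phi_a(M)$.

For a subspace $V\subseteq\mathbb F^\Omega$ and a function $u:\Omega\to[1,\infty)$, let $V[u\ge x]$ consist of the vectors in $V$ supported on $\{\omega:u(\omega)\ge x\}$. Define

$$\Psi(u)=\sum_{a\in\mathcal D_i}\int_0^\infty\dim\phi_a\big(M[u\ge x]\big)\,dx.$$

We prove three inequalities whose sum is the claim:

$$\Psi(w')\le n-\dim\Delta,\tag{5}$$

$$\int_0^\infty\dim\Gamma_x\,dx\le\Psi(w)-(m'-m),\tag{6}$$

$$\Psi(w)-\Psi(w')\le m'-m+\dim\Delta.\tag{7}$$

*Proof of (5).* The spaces $\phi_a(M[w'\ge x])$ are independent. They lie both in $\mathrm{Diag}_{J'}$ and in the span of the $\omega^{J'}$ with $w'(\omega)\ge x$. The span of all the $\omega^{J'}$ has dimension $n-\dim\Delta$. Now apply the induction hypothesis.

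*Proof of (6).* Since $\bigcap_aM_a=0$ and the $\omega^J$ are independent,

$$\sum_a\dim\phi_a(M[w\ge x])\ge\dim M[w\ge x]=\dim\Gamma_x.$$

For $0<x\le1$ the left side is $m'$ and the right side is $m$. Integrating gives (6).

*Proof of (7).* Fix any linear order on $\Omega$. For a subspace $V$, let $\operatorname{piv}V$ be the set of first nonzero positions of its nonzero vectors, so that $|\operatorname{piv}V|=\dim V$. For $\omega\in\operatorname{piv}M$, let $\beta(\omega)$ count the values $a$ with $\omega\notin\operatorname{piv}M_a$. Since $\operatorname{piv}M_a\subseteq\operatorname{piv}M$, the numbers $\beta(\omega)$ sum to $m'$.

Suppose that $\beta(\omega)<|\omega_s|$. Then there is a value $a$ with $\omega_s(a)\neq0$ and a vector $\mu\in M_a$ whose first nonzero position is $\omega$. The vector $\eta\mapsto\mu(\eta)\eta_s(a)$ lies in $\Delta$ and has the same first nonzero position. Hence $\omega\in\operatorname{piv}\Delta$. The quantity $1-\beta(\omega)/|\omega_s|$ is at most one for such $\omega$, and at most zero for the other $\omega\in\operatorname{piv}M$. Therefore

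$$\sum_{\omega\in\operatorname{piv}M}\beta(\omega)\Big(1-\frac1{|\omega_s|}\Big)=m'-m+\sum_{\omega\in\operatorname{piv}M}\Big(1-\frac{\beta(\omega)}{|\omega_s|}\Big)\le m'-m+\dim\Delta.\tag{8}$$

If $u$ is nondecreasing along the order, then $\dim V[u\ge x]$ is the number of $\omega\in\operatorname{piv}V$ with $u(\omega)\ge x$. Applying this to $M$ and each $M_a$ gives

$$\Psi(u)=\sum_{\omega\in\operatorname{piv}M}\beta(\omega)u(\omega).\tag{9}$$

Now let $u_\lambda(\omega)=w'(\omega)+\lambda(1-1/|\omega_s|)$, so that $u_0=w'$ and $u_1=w$. Divide $[0,1]$ into finitely many closed intervals, on each of which a single order makes every $u_\lambda$ nondecreasing. On each interval, (9) and (8) show that $\Psi(u_\lambda)$ is affine in $\lambda$ with slope at most $m'-m+\dim\Delta$. Summing over the intervals proves (7). ∎

**From the Result to the Diagonal.** A sufficient family need only span the sums (2). The ports in $E$ separate these sums into their terms.

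Fix a split. A probe *touches* $v\in\mathcal D_C$ if $\omega_s(v_{i(s)})\ne0$ for all $s\in E$. Suppose each probe in $\Omega$ has been labeled *narrow* or *wide*. Call $v$ *safe* if $\Omega$ is sufficient after the narrow probes that touch $v$ are deleted.

**Lemma 4** *Let $x>0$. If at least $y$ assignments are safe and at most $z$ wide probes have weight less than $x$, then*

$$|\Omega|\ \ge\ \dim\operatorname{span}\{\omega^I:\omega\in\Omega\}\ \ge\ x(y-z).$$

*In particular, a sufficient family whose weights are all at least $x$ spans a space of dimension at least $xN$.*

*Proof.* Let $J=A\cup R$, and let $v$ be safe. Express $T_{v_B}$ as a combination of probes that avoids the narrow probes touching $v$. Take coordinate $v_{i(s)}$ at every port $s\in E$. The tensor $T_{v_B}$ becomes $\delta_v^J$. A probe becomes a multiple of $\omega^J$, and becomes zero if it does not touch $v$. Hence $\delta_v^J$ is in the span of the wide $\omega^J$.

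This span therefore meets $\mathrm{Diag}_J$ in dimension at least $y$. Removing $z$ generators lowers that dimension by at most $z$, so $\dim\Gamma_x\ge y-z$. Since $\Gamma_x$ shrinks as $x$ grows, Lemma 3 shows that the $\omega^J$ span dimension at least $x(y-z)$. Independent tensors $\omega^J$ stay independent when multiplied by the nonzero tensors $\omega^E$, so the same bound holds for the $\omega^I$. For the last statement, label every probe wide. ∎

## Proof Preparation and Verification

We now prove the three theorems. For the first two, a random split ensures that a probe touching many assignments is unlikely to have low weight.

**Arbitrary Cutsets: Proof of Theorem 1.** For the upper bound, let $L$ attain the minimum $\psi$. If $L$ is empty, repeat each ordinary probe $t+1$ times. Otherwise condition on $C\setminus L$ in all $N/N_L$ ways. In each resulting block, apply Lemma 1 to the cutset $L$ at $d+1+t$ points. Since $r_i\le3(r_i-2)$ for $r_i\ge3$, equation (3) gives

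$$d+1\le N_L\Big(2+3\sum_{i\in L}(r_i-2)\Big).$$

Every block survives $t$ losses, and the total is at most $N(2+3\psi)$ probes. The field has enough points by assumption.

For the lower bound, let $\Omega$ be a family of $n$ probes that survives any $t$ losses. Lemma 4 with $x=1$ gives $n\ge N$, so assume $\psi>0$.

Choose a random split as follows. If $r_i=2$, put one port of $i$ in $E$ and the other in $A$. If $r_i\ge3$, form $\lfloor(r_i-1)/2\rfloor$ disjoint pairs of its ports and put the remaining one or two ports in $A$. In each pair, an independent fair coin sends one port to $E$ and the other to $R$. Call a probe narrow if it touches at most $2t/\psi$ assignments, and wide otherwise.

An unsafe assignment is touched by more than $t$ narrow probes. For every split, double counting shows that at most $2n/\psi$ assignments are unsafe.

Fix a probe $\omega$. Let $n_E$ and $n_R$ count its soft paired ports in $E$ and $R$. A pair with zero, one, or two soft ports contributes a factor of mean $1$, $1$, or $3/4$ to $(3/2)^{n_E}2^{-n_R}$. Thus

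$$\mathbb E\big[(3/2)^{n_E}\,2^{-n_R}\big]\le1.\tag{10}$$

Let $L_\omega$ be the set of variables all of whose paired ports in $E$ are soft. It includes the variables of degree two. The probe touches at most $N_{L_\omega}$ assignments. If it is wide, then $t/N_{L_\omega}<\psi/2$, and the definition of $\psi$ gives

$$n_E\ge\sum_{i\in L_\omega}\frac{r_i-2}{2}>\frac\psi4.$$

If also $w(\omega)<\psi/32$, then $n_R<\psi/16$, because each soft port in $R$ adds at least $1/2$ to the weight. The random variable in (10) then exceeds $(81/32)^{\psi/16}>2^{\psi/16}$. By Markov's inequality, this has probability at most $2^{-\psi/16}\le16/\psi$.

Some split therefore has at most $16n/\psi$ wide probes of weight less than $\psi/32$. Lemma 4 yields

$$n\ge\frac{\psi}{32}\Big(N-\frac{2n}\psi-\frac{16n}\psi\Big),$$

that is, $50n\ge\psi N$. Adding $n\ge N$ completes the proof. ∎

**Uniform Cutsets: Proof of Theorem 2.** Write $\theta=1-1/D$. For the upper bound in (a), use blocks as above with $|L|=\lceil\log_Dt\rceil\le k$, and apply Lemma 2 in each block. Since $t\le N_L$, the total is at most $N(2+(r-1)\theta|L|)$.

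For the upper bound in (b), take $|L|=\lceil\log_Dk\rceil$ and apply Lemma 1, where now $d=r\theta|L|N_L=\Theta(k\log k)$. Use $\lceil2(d+1)/(1-p)\rceil$ points per block. By the Chernoff bound, a block retains fewer than $d+1$ answers with probability $\exp(-\Omega(k\log k))$. There are at most $D^k$ blocks, so the overall failure probability tends to zero. The total is $O(N|L|)=O(N\log\log N)$.

The two lower bounds share most of their proof. Let $\Omega$ be any family of $n$ probes, and let $t$ be a large parameter. Fix $0<\varepsilon<1$ and put

$$h=(1-\varepsilon)\log_Dt,\qquad x=(1-\varepsilon)(r-2)\theta h.$$

Independently for each variable, put a uniformly random port in $E$, a uniformly random other port in $A$, and the remaining ports in $R$. Call a probe narrow if it touches at most $D^h$ assignments.

Fix a probe $\omega$. Let $\alpha_i=\log_D|\omega_s|$ for the port $s$ of $i$ in $E$, and let $\gamma_i$ be the average of $\log_D|\omega_s|$ over the ports of $i$ in $R$. Each of $\alpha=\sum_i\alpha_i$ and $\gamma=\sum_i\gamma_i$ is a sum of independent variables in $[0,1]$. By symmetry they have the same mean $\xi$.

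The probe touches exactly $D^\alpha$ assignments. Concavity gives $1-D^{-u}\ge\theta u$ on $[0,1]$, and hence $w(\omega)\ge(r-2)\theta\gamma$. A wide probe of weight less than $x$ must therefore satisfy both $\alpha>h$ and $\gamma<(1-\varepsilon)h$. The Chernoff bounds give

$$\Pr[\alpha>h]\le\exp\Big(-\frac{(h-\xi)^2}{2h}\Big)\qquad\text{if }\xi\le(1-\varepsilon/2)h,$$

$$\Pr[\gamma<(1-\varepsilon)h]\le\exp\Big(-\frac{(\xi-(1-\varepsilon)h)^2}{2\xi}\Big)\qquad\text{if }\xi>(1-\varepsilon/2)h.$$

In either case the bound is at most $\exp(-\varepsilon^2h/8)$. Fix a split with at most $n\exp(-\varepsilon^2h/8)$ wide probes of weight less than $x$.

Call an assignment *crowded* if more than $t$ narrow probes touch it. At most $nD^h/t=nt^{-\varepsilon}$ assignments are crowded. Let $y_0$ count the assignments that are neither crowded nor safe. Lemma 4 gives

$$n\ge x\big(N-y_0-nt^{-\varepsilon}-n\exp(-\varepsilon^2h/8)\big).$$

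As $t\to\infty$, both $xt^{-\varepsilon}$ and $x\exp(-\varepsilon^2h/8)$ tend to zero, independently of $k$ and $\Omega$. Hence

$$n\ge(1-o(1))\,x\,(N-y_0).\tag{11}$$

In (a), the family survives any $t$ losses, so $y_0=0$. Since $\varepsilon$ is arbitrary, (11) proves the lower bound.

In (b), take $t=\lfloor\ln N/(2\ln(1/p))\rfloor$, so that $p^t\ge N^{-1/2}$. The whole family is sufficient. Each assignment counted by $y_0$ is therefore touched by a nonempty set of at most $t$ narrow probes, whose loss destroys sufficiency. Each such set meets the sets of at most $tD^h\le t^2$ assignments, including its own. We can thus select at least $y_0/t^2$ disjoint sets. They are lost independently, each with probability at least $N^{-1/2}$, so

$$1/2\le\exp\big(-y_0t^{-2}N^{-1/2}\big).$$

It follows that $y_0\le t^2\sqrt N=o(N)$. Now (11) gives $n=\Omega(N\log t)=\Omega(N\log\log N)$. ∎

**Verifying with One Probe: Proof of Theorem 3.** Formally, a one-probe proof system of length $\ell$ associates three things with each string $\pi\in\mathbb F^\ell$: a claimed result, a distribution on probes, and a predicted answer for each probe. The verifier draws a probe and accepts if the prediction is right. For every $H\in V_I$, some proof must be accepted with probability one, and every proof with a false claim must be accepted with probability at most $\varepsilon$.

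For the upper bound, let a proof be an element of the space $\mathcal L$ of Lemma 2. Its claim is read from its values on the grid, and it is compared with $\hat g$ at a uniformly random rational point of $\mathcal X$. The restriction of $\hat g$ always passes. Any other element passes with probability at most $2\kappa/q$, which is below $\varepsilon$ for large $q$.

For the lower bound, let $\pi$ be accepted with probability one on some table $H_0$. Its claim is then correct for $H_0$. If $H$ is any table with a nonzero result, the claim is false for $H_0+H$, and soundness gives

$$\Pr_\omega\big[\langle H,\omega^I\rangle=0\big]\le\varepsilon.\tag{12}$$

Hence every set of probes of probability greater than $\varepsilon$ is sufficient. Taking $H=\delta_v^I$ with $v_{i(s)}=a$ in (12) also shows that $\Pr[\omega_s(a)=0]\le\varepsilon$ for every port $s$ and value $a$. With $i=i(s)$, we obtain

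$$\mathbb E\Big[\frac1{|\omega_s|}-\frac1{D_i}\Big]\le\mathbb E\Big[\frac{D_i-|\omega_s|}{D_i}\Big]\le\varepsilon\le2\varepsilon\theta_i.$$

Choose a split in which $A$ consists of one port of each variable in $C$, and $E$ of one port of each variable in $C\setminus B$. Then $\sum_{s\in R}\theta_{i(s)}=\sigma$. The deficit $1+\sigma-w(\omega)$ is nonnegative and has mean at most $2\varepsilon\sigma$. By Markov's inequality, it exceeds $2\varepsilon\sigma/(1-\varepsilon)$ with probability strictly less than $1-\varepsilon$. So the probes in the support with weight at least

$$x=1+\frac{1-3\varepsilon}{1-\varepsilon}\,\sigma$$

have total probability greater than $\varepsilon$, and they form a sufficient family. By Lemma 4, they span dimension at least $xN$.

A table on which $\pi$ is always accepted must give the predicted answer to each of these probes. Such tables make up at most a fraction $|\mathbb F|^{-xN}$ of $V_I$. Every table has a proof that is always accepted, so there are at least $|\mathbb F|^{xN}$ proofs, and $\ell\ge xN$.

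If $B=C$, then $N(1+\sigma)=K$. For small enough $\varepsilon$ we have $xN>K-1$, and the integer $\ell$ is at least $K$. ∎
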